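# The Cost of Synchrony in Distributed ADMM under Markov Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Markov chain wakes the nodes of a network one at a time. If a node waits whenever a neighbour is behind, the network reproduces the iterates of synchronous ADMM exactly. We ask how many steps of the chain one round then costs. Let $C$ be the largest commute time across an edge. For every reversible chain on every connected network with $N$ nodes, the cost lies between $C/2$ and $O(C\log^{3/2}N)$. Neither the mixing time nor the cover time enters, and the upper bound is attained on a path. The result applies to every synchronous local algorithm.

## I. Introduction

A network of $N$ agents has to solve
$$\min_x\ \sum_{i=1}^N f_i(x),\tag{1}$$
where only agent $i$ knows $f_i$. Shah and Avrachenkov [1] proposed running ADMM with one active node at a time, selected by a Markov chain. Their motivation is that synchronous methods make every node wait for the others. Dropping the waiting changes the iteration, however, and their rate bound needs a nearly uniform stationary distribution.

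How expensive is the waiting under Markov sampling? A global barrier costs one cover time per round, which is of order $N^2$ on the path used in the experiments of [1]. But a node only has to wait for its neighbours. These wait for their own neighbours, so delays can travel far, and the question is how much they accumulate.

**Contributions:** Let $\tau$ be the long-run number of steps per round, $C$ the largest commute time across an edge, and $D$ the diameter. Our main result is that every reversible chain satisfies
$$C/2\ \le\ \tau\ \le\ K\,C\log N\sqrt{\log 2D},\tag{2}$$
with $K$ universal. For simple random walk on a bounded-degree network, a round therefore costs $O(N\log^{3/2}N)$ activations, however slowly the walk mixes. Any schedule needs at least $N$.

The upper bound in (2) is attained up to a constant on complete graphs and on paths. We also prove $\tau=O(C\log N\log^2 2D)$ without reversibility, and $\tau\asymp N$ on tori of dimension at least two. The optimal logarithmic factor for non-reversible chains is left open.

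**Related Literature:** The waiting rule is Awerbuch's $\alpha$-synchronizer [3]. What is new here is its analysis under Markov activation. The general bound previously available, as far as we know, is the cover time, controlled by Matthews' inequality [9]. Asynchronous ADMM with independent activations is treated in [4], [5]. The random-walk methods of [6]–[8] are specially designed iterations whose rates involve mixing times or global hitting times. They use one message per step, whereas an active node here reads all its neighbours, as in [1].

The round counters form a restricted solid-on-solid surface. Its path representation under independent updates appears in [10], and [11] discusses related deposition models on finite graphs. On a path our problem is close to that of horizontal distances in causal maps, which Curien, Hutchcroft and Nachmias [12] showed to be both $o(n)$ and $n^{1-o(1)}$ at height $n$.

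The exponent $3/2$ is twice the grid-matching exponent of Leighton and Shor [13]. We adapt their bending construction and the scale-by-scale analysis found in [14]. We also use volume ratios as in chaining [15], and max-plus segments [16]. The step that replaces planar geometry on a general network is Lemma 3.

Section II describes the model and the algorithm. Section III proves the upper bounds, and Section IV shows that they are attained.

## II. Background

### A. Distributed model

The network is a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes and neighbourhoods $\mathcal N(i)$. At time $k\ge1$ the active node is $\xi_k$, where $\xi$ is a Markov chain on $\mathcal V$ with transition matrix $P$ and stationary distribution $\pi$.

**Assumption 1:** $\mathcal G$ is connected and $P$ is irreducible.

Let $C$ be the maximum, over edges $(i,j)$, of the expected time to go from $i$ to $j$ and back. Simple random walk has $C\le2|\mathcal E|$ [18, Ch. 10].

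### B. ADMM algorithm

Synchronous ADMM for (1), with penalty $\rho>0$ and $\mu^0=0$, is
$$x_i^{r+1}=\arg\min_x\Big\{f_i(x)+\langle\mu_i^r,x\rangle+\rho\sum_{j\in\mathcal N(i)}\Big\|x-\frac{x_i^r+x_j^r}2\Big\|^2\Big\},\tag{3}$$
$$\mu_i^{r+1}=\mu_i^r+\rho\sum_{j\in\mathcal N(i)}(x_i^{r+1}-x_j^{r+1}).\tag{4}$$

### C. Synchronized ADMM

> **Algorithm 1**
>
> **Initial conditions:** Each node holds $x_i^0$, $\mu_i^0=0$ and a counter $r_i=0$.
>
> For $k=1,2,\dots$, let $i=\xi_k$ and $r=r_i$.
> 1. If some neighbour $j$ has $r_j<r$, do nothing.
> 2. Otherwise compute $\mu_i^r$ from (4) if $r\ge1$, compute $x_i^{r+1}$ from (3), and set $r_i=r+1$.

Adjacent counters differ by at most one, so a node only keeps its last two iterates. Let $T_r$ be the first time at which all counters are at least $r$. A *word* is a finite sequence of nodes in which consecutive letters are equal or adjacent.

**Lemma 1.** *$T_r$ is the first $k$ for which every word with $r$ letters is a subsequence of $\xi_1,\dots,\xi_k$. Almost surely $T_r/r$ converges to a constant $\tau\ge C/2$.*

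*Proof.* Node $i$ performs round $r$ at its first activation after it and its neighbours have performed round $r-1$. By induction, this is the largest completion time of an $r$-letter word ending at $i$.

The largest $r$ for which a time interval contains all $r$-letter words is superadditive in the interval. Kingman's theorem gives the limit for the stationary chain, and hence for every initial state. A word alternating along an edge gives $\tau\ge C/2$. ∎

## III. Convergence Analysis

**Assumption 2:** $P$ is reversible.

This covers all Metropolis–Hastings chains. The letter $K$ denotes universal constants, which may change from line to line.

**Theorem 2.** *Under Assumptions 1 and 2, for every initial state and every $r\ge1$,*
$$\mathbb E\,T_r\le K\,C\,(r+D)\log N\sqrt{\log 2D}.$$

Fatou's lemma then gives (2). The proof compares a whole class of words with one reference that moves at constant speed between their endpoints. We first have to define such a motion.

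### A. Probes

Let $X$ be the continuous-time chain that makes steps of $P$ at rate $C$. Its generator is $\mathcal L=C(P-I)$. Let $h_a(x)$ be its mean hitting time of $a$ from $x$. Then $h_a\le h_b+h_a(b)$, and
$$d(a,b)=h_a(b)+h_b(a)$$
is a metric that is at most $1$ on edges. Also $1+\mathcal Lh_a=\ell_a$, where $\ell_a=\mathbf 1_a/\pi_a$. Write $L_t^a=\int_0^t\ell_a(X_s)\,ds$.

A word $(w_0,\dots,w_r)$ has $r$ *steps*. It is *traced* once $X$ has visited its letters in order, where an immediate repetition needs no new visit.

Fix $a$, and let $S$ be a stopping time by which all words from $a$ to $a$ with at most $4D$ steps are traced. Then
$$\max_x\mathbb E_xL_S^a\le M\quad\Longrightarrow\quad\mathbb E\,T_r\le C(M+D)\lceil r/D\rceil.\tag{5}$$
Indeed, every $D$-letter word occurs after the initial letter of such a closed word that has no immediate repetitions. Dynkin's formula for $h_a$ gives $\mathbb E_xS\le M+D$. Hence $\mathbb E_xT_D\le C(M+D)$, and the strong Markov property gives (5).

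Call $\phi:\mathcal V\to\mathbb R$ a *probe* if $\ell_\phi:=1+\mathcal L\phi\ge0$. Then $\ell_\phi$ is a probability density with respect to $\pi$. The maximum of two probes is a probe. We identify probes that differ by a constant, and put
$$\|f\|=\max f-\min f,\qquad\mathcal D(f)=\langle f,-\mathcal Lf\rangle_\pi.$$
The function $\sqrt{\mathcal D}$ is a seminorm. Since $\mathcal D(\phi-\psi)=\langle\phi-\psi,\ell_\psi-\ell_\phi\rangle_\pi$,
$$\mathcal D(\phi-\psi)\le\|\phi-\psi\|,\qquad\mathcal D(h_a-h_b)=\|h_a-h_b\|=d(a,b).\tag{6}$$

The *segment* from $a$ to $b$ consists of the probes
$$[a,b]_s=\max\{h_a-s,\ h_b-h_b(a)\}.$$
This equals $h_a$ for $s\le0$ and $h_b$ for $s\ge d(a,b)$. From the definition, $[a,b]_s=[b,a]_{d(a,b)-s}$ and
$$\|[a,b]_s-[a',b']_{s'}\|\le|s-s'|+4d(a,a')+4d(b,b').\tag{7}$$

The next lemma is the only place where reversibility is used.

**Lemma 3.** *Let $e=d(a,c)+d(c,b)-d(a,b)$. For $0\le s\le d(a,c)$,*
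$$\mathcal D([a,c]_s-[a,b]_s)\le2e.$$

*Proof.* For $z\in\{a,b\}$ let $g_z=h_c-h_z+h_z(c)$. Then $g_z\ge0$, $g_z(c)=0$, $-\mathcal Lg_z=\ell_z-\ell_c$, and $g_a(b)+g_b(a)=e$. With $t=d(a,c)-s$, put
$$u=\min(g_a,g_b+t),\qquad u'=\min(g_a,t).$$
Up to constants, $h_c-u'=[a,c]_s$ and $h_c-u=[a,b]_{s-g_b(a)}$.

Both $u$ and $u'$ vanish at $c$ and are superharmonic elsewhere. Moreover $0\le u-u'\le g_b$. Therefore
$$\mathcal D(u-u')\le\langle u-u',-\mathcal Lu\rangle_\pi\le\langle g_b,-\mathcal Lu\rangle_\pi=\langle-\mathcal Lg_b,u\rangle_\pi=u(b)\le g_a(b).$$
By (6) and (7), $\mathcal D([a,b]_{s-g_b(a)}-[a,b]_s)\le g_b(a)$. The triangle inequality for $\sqrt{\mathcal D}$ finishes the proof. ∎

### B. Schedules

A *schedule* of length $m$ is a piecewise constant family of probes $(\phi_s)_{0\le s<m}$. Its clock follows $\dot s=\ell_{\phi_s}(X_t)$, and it ends when the clock reaches $m$.

We use two standard inequalities.

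- *Khasminskii's lemma.* If $Y$ is continuous, adapted and nondecreasing, with $Y_0=0$ and $\mathbb E[Y_\infty-Y_t\mid\mathcal F_t]\le c$ for all $t$, then $\mathbb Ee^{Y_\infty/(2c)}\le2$.
- *Bernstein's inequality* [17, Lemma 2.1]. If a martingale $M$ starts at $0$ and has jumps bounded by $c$, the probability that $|M_t|\ge x$ and $\langle M\rangle_t\le v$ for some $t$ is at most $2e^{-x^2/(2v+2cx)}$.

**Lemma 4.** *Start two schedules together: $\phi$ of length $m$, and $\psi$ of length at least $m+g$. Suppose that they have at most $k$ pieces in total, that all their probes are within $\Delta$ of one $h_a$ in $\|\cdot\|$, and that $g\ge4k\Delta$. Suppose also that $\mathcal D(\phi_s-\psi_{s'})\le\epsilon$ whenever $|s-s'|\le g$. Then, from any initial state,*
$$\mathbb P(\psi\text{ ends before }\phi)\le3\exp\Big(-\frac{g^2}{K(m\epsilon+g\Delta)}\Big).$$

*Proof.* Stop when $\phi$ ends or the clocks differ by $g$. Let $f_t$ be the difference of the current probes. The difference of the clocks is $\int\mathcal Lf_t(X_t)\,dt$. By Dynkin's formula on each piece, it is within $2k\Delta\le g/2$ of a martingale $M$. The jumps of $M$ are at most $2\Delta$, and
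$$\langle M\rangle=\int\Gamma f_t(X_t)\,dt,\qquad\Gamma f=\mathcal L(f^2)-2f\mathcal Lf\ge0.$$
On the event in question, $|M|$ reaches $g/2$.

Consider one pair of current probes $\phi,\psi$, and normalize $f=\phi-\psi$ by $f(a)=0$. Let $GF(x)$ be the expected integral of $F(X_t)$ from $x$ until $a$ is hit. Then $G\ell_\phi=h_a+\phi(a)-\phi\le\Delta$, and likewise for $\psi$. Hence
$$0\le G\Gamma f\le4\Delta\,G(\ell_\phi+\ell_\psi)\le8\Delta^2.$$
The function $F=\Gamma f-2\mathcal D(f)\ell_\phi$ has $\pi$-mean zero. So $F=-\mathcal LGF$ everywhere, and $\|GF\|\le12\Delta^2$. Between any two stopping times we thus have, conditionally on the past,
$$\mathbb E\int\Gamma f\le2\epsilon\,\mathbb E\int\ell_\phi+12\Delta^2.$$

Start a new epoch whenever a probe changes or the first clock passes a multiple of $\Delta^2/\epsilon$. There are at most $k+1+m\epsilon/\Delta^2$ epochs. Within each, the expected remaining increase of $\langle M\rangle$ is at most $14\Delta^2$. Khasminskii's lemma gives
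$$\mathbb E\exp\big(\langle M\rangle/(28\Delta^2)\big)\le2^{k+1+m\epsilon/\Delta^2}.$$
So $\langle M\rangle\le K(m\epsilon+g\Delta)$ except with probability $e^{-g/\Delta}$. Now apply Bernstein's inequality. ∎

### C. Proof of Theorem 2

We cut words in two repeatedly. The cost of a word is defined so that a badly placed cut letter makes the two halves cheaper. This saving pays for a union bound over the cut letters.

**Parameters.** Let $A$ and then $B$ be large universal constants. Until the last paragraph of this proof, $K$ does not depend on them. Put
$$\beta=\tfrac32,\quad J=\lceil\log_\beta25D\rceil,\quad\Theta=\max\Big(1,\frac{\log N}J\Big),\quad Q=\lceil A\sqrt J\rceil,\quad\Lambda=B\Theta Q^3.$$

For $i\in\mathbb Z$, let $v_i(x)=\Theta^{-1}\log\#\{y:d(x,y)\le\beta^i/Q\}$. This is nondecreasing in $i$ and lies in $[0,J]$. For $0\le j\le J$ define
$$H_j=1+\sum_{i\ge0}\beta^{-i}(v_{j+i}-v_{j-6}),$$
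$$\gamma_j=\tfrac54\gamma_{j-1}+\frac{A\beta^jH_j}{Q^2},\qquad\omega_j=1+400\sum_{i=0}^j\beta^{-i}\gamma_i,$$
where $\gamma_{-1}=0$. Telescoping gives $\sum_jH_j\le KJ$, and hence $\sum_j\beta^{-j}\gamma_j\le K/A$. We take $A$ large enough that $\omega_J\le1.01$. Then $\gamma_j\le\beta^j/40000$.

For a word $w=(w_0,\dots,w_r)$ put
$$W_j(w)=\sum_{t=1}^r\omega_j(w_t),\qquad\delta(w)=d(w_0,w_r),\qquad F_j=3W_j-\frac{\delta^2}{W_j},$$
with $F_j=0$ when $r=0$. Since $\delta\le W_j$, we have $2W_j\le F_j\le3W_j$. The derivative of $F$ in $W$ lies in $[3,4]$, and its derivative in $\delta$ has modulus at most $2$. In particular, appending a letter increases $F_j$ by an amount in $[1,10]$.

For $1\le n\le\beta^J$ and $j=\lceil\log_\beta n\rceil$, let $\mathcal K(a,b,n)$ be the finite set of words satisfying
$$d(w_0,a)\le n/Q,\qquad d(w_r,b)\le n/Q,$$
$$F_j(w)+\gamma_j(w_0)+\gamma_j(w_r)\le n+20.\tag{8}$$
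The schedule $\mathsf S(a,b,n,u)$ uses the probes $[a,b]_{i\,d(a,b)/Q}$, $0\le i<Q$, for length $\Lambda n/Q$ each. It then uses $h_b$ for length $u\Lambda n/Q^2$. Let $U(a,b,n)$ be the least integer $u\ge0$ such that every word of $\mathcal K(a,b,n)$ is traced when this schedule ends.

Finally, let $\varphi(u)=\int_0^u\min(\sqrt t,Q)\,dt$. This function is convex and superadditive, and $\varphi(\theta u)\ge\theta^{3/2}\varphi(u)$ for $0\le\theta\le1$.

*Claim: From every initial state, $\mathbb E\exp\{\Theta\varphi(U(a,b,n))\}\le2$.*

*Proof.* We use induction on $j$. We may assume that the class is nonempty, so $d(a,b)\le Kn$. Fix a large universal $n_0$.

**Base case, $n\le n_0$.** The words have at most $K$ letters, all within distance $K$ of $a$. Let $x$ be such a letter. Until $x$ is hit, the clock runs at rate $\mathcal L(\phi_s-h_x)$. The probes have total variation at most $d(a,b)$ in $\|\cdot\|$. By Dynkin's formula, the expected gain of the clock until $x$ is hit is therefore always at most $K$.

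Apply Khasminskii's lemma and sum over $x$. The gain $Y$ during one cover of all these letters satisfies $\mathbb Ee^{Y/K}\le2N$. Since $K$ successive covers trace every word,
$$\mathbb P(U>u)\le(2N)^Ke^{-B\Theta(Q^3+uQ)/K}\le e^{-3\Theta Q(u+1)}$$
for large $B$. As $\varphi(u)\le Qu$, the claim follows.

**Step 1: cutting a word.** Let $n>n_0$ and $\sigma=n/Q^2$. Take $w\in\mathcal K(a,b,n)$. Repeat its last letter until the left side of (8) exceeds $n+10$. The word stays in the class, and its tracing time does not change. Put $E=W_j(w)-W_{j-1}(w)\le n/100$. Then $F_{j-1}(w)\ge0.9n$.

For an integer $\lambda\in[0.4n,0.5n]$, let $i$ be the last index with $F_{j-1}(w_0,\dots,w_i)\le\lambda$. Call $\lambda$ *good* for $w$ if $\gamma_j(w_i)\le E$. There are at least $n/11$ values of $\lambda$, and each index arises from at most ten. So the average of $\gamma_j(w_i)$ over $\lambda$ is at most
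$$\frac{110}n\sum_{t=1}^r\gamma_j(w_t)\le\frac{165}{400}E.$$
Thus at least half of the values of $\lambda$ are good.

Fix a good $\lambda$. Let $w'=(w_0,\dots,w_i)$ and $w''=(w_i,\dots,w_r)$. Write $W,\delta,F$ for the level $j-1$ quantities of $w$, and use primes for the halves. Each of $W',W''$ is at least $n/20$. With $e=\delta'+\delta''-\delta\ge0$,
$$\Pi:=F-F'-F''=\frac{e(e+2\delta)}W+\frac{W'W''}W\Big(\frac{\delta'}{W'}-\frac{\delta''}{W''}\Big)^2.\tag{9}$$
Define
$$\Sigma=10+\min(\Pi,n/100)+\tfrac15\big(\gamma_j(w_0)+\gamma_j(w_r)+E\big),$$
$$y=\lfloor\Sigma/\sigma\rfloor-1,\qquad q=\Big\lceil\frac{\gamma_{j-1}(w_0)+\gamma_{j-1}(w_i)}\sigma\Big\rceil,$$
$$n'=\lambda-20+q\sigma,\qquad n''=n-n'-y\sigma.$$
Since $\gamma_j\ge A\sigma$, we have $3A\sigma/5\le\Sigma\le n/50$. Consequently
$$A/2\le y\le Q^2,\qquad\Sigma\le2y\sigma,\qquad q\le Ky,\qquad n',n''\in[n/3,2n/3].$$

The word $w'$ satisfies (8) with $n'$ at level $j-1$, because $F'\le\lambda$. For $w''$, use $F'>\lambda-10$ and $F_j(w)\ge F+3E$ to get
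$$F''\le n+30-\lambda-\Pi-\gamma_j(w_0)-\gamma_j(w_r)-3E.$$
Together with $\gamma_{j-1}\le\frac45\gamma_j$ and $\gamma_j(w_i)\le E$, this gives
$$F''+\gamma_{j-1}(w_i)+\gamma_{j-1}(w_r)\le n''+20.$$
The levels of $n'$ and $n''$ are at most $j-1$, and costs increase with the level. So both halves satisfy (8) at their own levels.

**Step 2: locating the cut.** Put $\eta=\sqrt{ny\sigma}=\sqrt y\,n/Q$. Then $\eta\ge n/Q$ and $\eta\ge y\sigma\ge\Sigma/2$. As $\Pi\le K\Sigma$, identity (9) gives
$$e\le K\eta,\qquad|\delta'/W'-\delta/W|\le K\eta/n.$$
The ratio $\delta/F$ is a Lipschitz function of $\delta/W$, namely $t\mapsto t/(3-t^2)$. Also $|F-n|+|F'-n'|\le K\Sigma$. It follows that
$$|\delta'-\delta n'/n|+|\delta''-\delta n''/n|\le K\eta.$$

Let $a',c,b'$ be any nodes within $n/Q$ of $w_0,w_i,w_r$. Lemma 3, (6) and (7) give, for $0\le\theta\le1$,
$$\begin{aligned}\mathcal D\big([a',c]_{\theta d(a',c)}-[a,b]_{\theta d(a,b)n'/n}\big)&\le K\eta,\\ \mathcal D\big([b',c]_{\theta d(b',c)}-[b,a]_{\theta d(a,b)n''/n}\big)&\le K\eta.\end{aligned}\tag{10}$$

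**Step 3: counting.** Fix $(\lambda,q,y)$, and consider all words that give these values with $\lambda$ good. Their first letters, cut letters and last letters form three sets, each of diameter at most $K\eta$. For the cut letters, this follows from (6) and from (10) with $c=w_i$ and $\theta=1$.

Every $x$ in these sets has $\gamma_j(x)\le5\Sigma$, so $H_j(x)\le10y/A$. In each set choose a maximal subset with pairwise distances greater than $2\beta^{j-6}/Q$. Its points have disjoint balls of radius $\beta^{j-6}/Q$. These balls all lie within $\beta^{j+l}/Q$ of each centre, for some $l\ge0$ with $\beta^l\le K\sqrt y$. Taking the centre $x$ whose ball has the fewest nodes bounds the size of the subset by
$$e^{\Theta(v_{j+l}(x)-v_{j-6}(x))}\le e^{\Theta\beta^lH_j(x)}\le e^{K\Theta y^{3/2}/A}.$$

Since $2\beta^{j-6}\le n/3$, each word has representatives $a',c,b'$ in these subsets such that
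$$w'\in\mathcal K(a',c,n'),\qquad w''\in\mathcal K(c,b',n'').$$
Call a tuple $(q,y,a',c,b')$ arising in this way a *configuration* for $\lambda$. For given $\lambda$ and $y$ there are at most $Ky\,e^{K\Theta y^{3/2}/A}$ configurations.

**Step 4: one configuration.** Run $\mathsf S(a',c,n',U')$ and then $\mathsf S(c,b',n'',U'')$. Here $U'$ and $U''$ are the variables $U$ of the two classes, and the second is computed from the end of the first schedule. When this combined schedule ends, every word giving this configuration has been traced.

Put $\bar U=(n'U'+n''U'')/n$. Convexity gives $\varphi(\bar U)\le\frac23(\varphi(U')+\varphi(U''))$. By induction and the strong Markov property, $\mathbb Ee^{3\Theta\varphi(\bar U)/2}\le4$. For an integer $u\ge0$ and $z=u+y$, it follows that
$$\mathbb P(\bar U>0.9z)\le4e^{-1.2\Theta\varphi(z)}.$$

At most $Kz^2$ pairs of values of $(U',U'')$ have $\bar U\le0.9z$. For each pair, compare the resulting deterministic schedule with $\mathsf S(a,b,n,u)$. Lemma 4 applies, for large $B$, with
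$$g=\Lambda z\sigma/10,\qquad m\le\Lambda(n+z\sigma),\qquad k=3Q+3,$$
$$\Delta=Kn,\qquad\epsilon=K\min(\eta+z\sigma,n).$$
To verify $\epsilon$, consider clock reading $\Lambda t$. By (10), the probe of either schedule differs from $[a,b]_{d(a,b)t/n}$ by at most $K(\eta+z\sigma)$ in $\mathcal D$. The bound $Kn$ follows from (6).

If $z\le Q^2$, then $m\epsilon+g\Delta\le K\Lambda n^2\sqrt z/Q$. If $z>Q^2$, then $m\epsilon+g\Delta\le Kgn$. In both cases the exponent in Lemma 4 is at least $B\Theta\varphi(z)/K$. Sum over the pairs. For large $B$, the probability that $\mathsf S(a,b,n,u)$ ends before the combined schedule is at most $5e^{-1.2\Theta\varphi(z)}$.

**Step 5: summing.** If $U>u$, some word is still untraced when $\mathsf S(a,b,n,u)$ ends. So for at least half of the values of $\lambda$, the event of Step 4 occurs for some configuration. Averaging over $\lambda$ gives
$$\mathbb P(U>u)\le K\sum_{A/2\le y\le Q^2}y\,e^{K\Theta y^{3/2}/A-1.2\Theta\varphi(u+y)}\le\tfrac18e^{-1.2\Theta\varphi(u+1)}.$$
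The last inequality holds for large $A$, because $\varphi(u+y)\ge\varphi(u+1)+\frac23(y-1)^{3/2}$. Therefore
$$\mathbb Ee^{\Theta\varphi(U)}\le1+\tfrac18\sum_{u\ge1}e^{-2u/15}<2,$$
which proves the claim.

We return to the theorem. With $n=25D$, the class $\mathcal K(a,a,n)$ contains every closed word at $a$ with at most $4D$ steps. Its schedule has clock $L^a$. By the claim, (5) applies with $M=K\Lambda D$. Finally, $\Lambda\le K\log N\sqrt{\log2D}$. ∎

### D. Chains that are not reversible

Let $V_j$ be the largest size of a graph ball of radius $2^j$. Let $G_j$ be the largest value of $d(x,z)$ over nodes at graph distance at most $2^j$.

**Theorem 5.** *Under Assumption 1 alone,*
$$\tau\le KC\min\Big\{\log N\log^22D,\ \ \sum_{j\ge0}(j+1)^32^{-j}G_j\log2V_j\Big\}.$$

*Proof.* Write $Y\prec(\mu,\alpha)$ if $\mathbb Ee^{(Y-\mu)/\alpha}\le1$. This remains true when either parameter increases. By Hölder's inequality, both parameters add under sums.

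Let $d(x,z)\le G$, $0<\epsilon\le1$ and $b=(1+\epsilon)G/\epsilon$. The positive function
$$f=1+\frac{h_z-h_x+h_x(z)}{b-d(x,z)}$$
satisfies $-\mathcal Lf/f=\ell_x/b-\ell_z/(b-d(x,z))$. Apply optional stopping to $f(X_t)\exp(-\int\mathcal Lf/f)$. Over any stopped run from $z$ to $z$, it gives $L^x-(1+\epsilon)L^z\prec(0,b)$. Thus
$$L^z\prec(\mu,\alpha)\quad\Longrightarrow\quad L^x\prec\big((1+\epsilon)\mu,\ (1+\epsilon)(\alpha+G/\epsilon)\big).\tag{11}$$

A *$j$-run* starts at $x$, traces all words from $x$ with $2^j$ steps, and returns to $x$. We find parameters such that $L^x\prec(\mu_j,\alpha_j)$ over every $j$-run. The local time at $x$ before $z$ is hit is exponential with mean $d(x,z)$. So we may take $(\mu_0,\alpha_0)=(2\log2V_0,2)$.

To complete a $(j+1)$-run, first complete a $j$-run. Then, simultaneously for all $z$ within graph distance $2^j$, wait for $z$, complete a $j$-run there and return to $x$. Using (11) and summing over $z$, we may take
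$$\alpha_{j+1}=(1+\epsilon_j)(\alpha_j+G_j/\epsilon_j),\qquad\mu_{j+1}=(2+\epsilon_j)\mu_j+\alpha_{j+1}\log2V_j.$$
If $\sum\epsilon_j\le2$ and $J=\lceil\log_24D\rceil$, then (5) gives
$$\tau\le KC\sum_{j<J}2^{-j}\log(2V_j)\sum_{i\le j}G_i/\epsilon_i.$$
For the first bound take $\epsilon_i=1/J$ and use $G_i\le2^i$. For the second take $\epsilon_i=(i+1)^{-2}$. ∎

### E. Linear convergence of the iterates

Suppose that each $f_i$ is strongly convex with Lipschitz gradient. By [2], for every $\rho>0$ the iterates (3)–(4) satisfy $\max_i\|x_i^r-x^*\|\le Mq^r$ for some $M$ and $q<1$. Algorithm 1 computes these same iterates. For every irreducible chain, its estimates at time $k$ therefore satisfy
$$\limsup_{k\to\infty}\frac1k\log\max_i\|x_i(k)-x^*\|\le\frac{\log q}{\tau}\qquad\text{almost surely.}$$

The bounds on $\tau$ do not depend on what is computed in a round. They transfer the guarantees of any synchronous local method, including accelerated methods, without retuning its parameters.

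## IV. Examples

- **Complete graph.** Under independent uniform sampling, $C=2N$ and each round is a coupon collection. So $\tau\sim N\log N$, which matches (2).
- **Tori.** For simple random walk in a fixed dimension at least two, $C\asymp N$, $G_j=O(j+1)$ [18, Ch. 10], and $\log V_j=O(j+1)$. Theorem 5 gives $\tau\asymp N$.
- **Path.** Under independent uniform sampling, Theorem 5 again gives $\tau\asymp N$. Under the random walk, the full factor in (2) appears.

**Theorem 6.** *On the path with $P_{i,i\pm1}=P_{11}=P_{NN}=1/2$, we have $C=2N$ and $\tau\asymp N\log^{3/2}N$.*

Only the lower bound remains to be proved. The chain is simple random walk on $\mathbb Z$ watched on an interval, so we work on $\mathbb Z$ in discrete time.

For a word $S=(S_0,\dots,S_m)$, start the walk at $S_0$. Let $T(S)$ be the first time at which $S_1,\dots,S_m$ have occurred at strictly increasing positive times. Call $S$ *straight* with slope $\theta\in[-1,1]$ if $S_i=\lfloor x+\theta i\rfloor$ for some real $x$.

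**Lemma 7.** *There are universal $p,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let $S$ be straight with $m\ge\epsilon^{-3}$ steps and $|\theta|\le\epsilon$. Put $n=\lfloor(1-p\epsilon)m/2\rfloor$, $\theta'=\theta m/(2n)$, and*
$$S_i'=\lfloor x+\theta'i+\epsilon^2\min(i,2n-i)\rfloor,\qquad0\le i\le2n.$$
*Then $\mathbb P(T(S')\ge T(S))\ge p$.*

*Proof.* Let $\eta=1/100$ and $p=(\eta/144)^2$, and take $\epsilon_0$ small. Put $\sigma=\epsilon m$, $\delta=\epsilon^2m$ and $g=m-2n\le p\sigma+2$. Extend both words by repeating their last letters.

Observe the walk whenever either word gains a letter, until the observation $\zeta\le2m$ at which one of the original words is complete. At observation $k$, let $i_k,i_k'$ be the numbers of letters gained, and let $I_k=i_k-i_k'$. Let $y_k$ be the position, let $a_k,a_k'$ be the next letters, and put $d_k=|a_k-a_k'|$. Then
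$$\big|d_k-\epsilon^2\min(i_k',2n-i_k')\big|\le\epsilon|I_k|+\epsilon g+3.\tag{12}$$

Define
$$F_k=\max(|y_k-a_k'|,1)-\max(|y_k-a_k|,1),\qquad Z_k=I_k+F_k.$$
The function $G(y)=|y-a_k'|-|y-a_k|$ is bounded and harmonic away from the two next letters. Its mean after one step from $y_k$ is $F_k$. Checking which letter is hit gives $Z_{k+1}-Z_k=G(y_{k+1})-F_k$. Hence $Z$ is a martingale starting at $0$, with conditional variances $d_k^2-F_k^2$.

Since $d_k-2\le|F_k|\le d_k$, these variances are at most $4d_k$. They are at least $d_k$ when $y_k\in\{a_k,a_k'\}$. That condition fails at no more than $K\epsilon m$ observations, since it can fail only where a word changes letter.

By (12), $d_k\le4\delta+2\epsilon|Z_k|$. Therefore $\|Z_\zeta\|_2^2\le32\sigma^2+16\sigma\|Z_\zeta\|_2$, and so $\|Z_\zeta\|_2\le18\sigma$.

Now also stop when $|Z|$ first reaches $\eta\sigma$. The stopped martingale is bounded by $2\eta\sigma$. If this level is not reached, (12) gives at least $m/4$ observations with conditional variance at least $\delta/8$. Their sum is at least $\sigma^2/32$, so this event has probability at most $128\eta^2<1/2$.

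It follows that $\mathbb E|Z_\zeta|\ge\eta\sigma/2$, and so $\mathbb EZ_\zeta^+\ge\eta\sigma/4$. The Cauchy–Schwarz inequality gives $\mathbb P(Z_\zeta\ge\eta\sigma/8)\ge p$. On this event $I_\zeta\ge Z_\zeta-d_\zeta\ge g$, so $S$ is complete no later than $S'$. ∎

*Proof of Theorem 6.* Let $R(S)$ be the least number of steps of a word $w$ with the same endpoints as $S$ and $T(w)\ge T(S)$. It is determined by the walk up to $T(S)$, and it is subadditive under concatenation.

Say that $S$ has *type* $(\alpha,V)$ if $R(S)\le Y$ for some $Y$ with mean $\alpha$ and variance at most $V$. Conditioning on the walk up to $T(S)$ preserves these properties. By the strong Markov property, types add under concatenation.

With $B=\lceil324/p^2\rceil$, put
$$\epsilon_j=(\epsilon_0^{-1}+jp^2/18)^{-1},\qquad m_j=\lceil\epsilon_0^{-3}\rceil B^j,$$
$$\chi_j(\theta)=\sqrt{\theta^2+3\epsilon_j^3/p},\qquad v_j=\epsilon_j^4/\chi_j.$$
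Then $\chi_j-\chi_{j+1}\le pv_j/2$ and $v_j\le2v_{j+1}$. Let $\kappa_0=\epsilon_0^{-3/2}$ and $\kappa_{j+1}=(1+\epsilon_j^2)\kappa_j$. This sequence is bounded.

*Claim: Every straight word with slope $\theta$ and $m\ge m_j$ steps has type $(\kappa_jm\chi_j,\ 8\kappa_j^2mm_jv_j^2)$.*

For $j=0$, use $R(S)\le m$. For the inductive step, additivity lets us assume $m_{j+1}\le m\le2m_{j+1}$. We drop the subscript $j$ from $\epsilon,\chi,v,\kappa$.

If $|\theta|>\epsilon$, then $\chi\le(1+\epsilon^2)\chi_{j+1}$, and the old type already implies the new one.

Otherwise take $S'$ from Lemma 7. Its halves are straight, and
$$n\big(\chi(\theta'+\epsilon^2)+\chi(\theta'-\epsilon^2)\big)\le m\sqrt{\chi(\theta)^2-2\epsilon^4}\le m(\chi-v).$$
Also $v(\theta'\pm\epsilon^2)\le2v(\theta)$. On the event $\Omega=\{T(S')\ge T(S)\}$ we have $R(S)\le R(S')$. Hence
$$R(S)\le\kappa m(\chi-v\mathbf 1_\Omega)+|Z|+|Z'|,$$
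where $Z,Z'$ are the centred majorants for $S,S'$. By induction,
$$\|Z\|_2+\|Z'\|_2\le9\kappa mv/\sqrt B\le p\kappa mv/2.$$
The new majorant has mean at most $\kappa m(\chi-pv/2)\le\kappa m\chi_{j+1}$. Its variance is at most $(\kappa mv)^2\le8\kappa^2mm_{j+1}v_{j+1}^2$. This proves the claim.

For large $N$, apply the claim to the constant word at the middle node, with $m=\lfloor(N-1)/2\rfloor$ and the largest admissible $j\asymp\log N$. It gives
$$\mathbb ER\le Km\log^{-3/2}N.$$
An optimal word has at most $m$ steps, so it stays inside the path. Concatenating $k$ independent blocks gives a word with $(1+o(1))k\,\mathbb ER$ steps. It is not completed before the $km$-th return to the middle node, which takes $(1+o(1))kmN$ steps of the path chain. By Lemma 1,
$$\tau\ge\frac{mN}{\mathbb ER}\ge\frac{N\log^{3/2}N}{K}.\qquad∎$$

## References

[1] S. M. Shah and K. Avrachenkov, "Linearly convergent asynchronous distributed ADMM via Markov sampling," arXiv:1810.05067.

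[2] W. Shi, Q. Ling, K. Yuan, G. Wu and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[4] F. Iutzeler, P. Bianchi, P. Ciblat and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," arXiv:1303.2837.

[5] N. Bastianello, R. Carli, L. Schenato and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," arXiv:1901.09252.

[6] X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed and W. Yin, "Walkman: A communication-efficient random-walk algorithm for decentralized optimization," arXiv:1804.06568.

[7] H. Hendrikx, "A principled framework for the design and analysis of token algorithms," arXiv:2205.15015.

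[8] M. Even, "Stochastic gradient descent under Markovian sampling schemes," arXiv:2302.14428.

[9] P. Matthews, "Covering problems for Markov chains," *Ann. Probab.*, vol. 16, 1988.

[10] T. Sudijono, "Fluctuation bounds for the restricted solid-on-solid model of surface growth," arXiv:2304.07160.

[11] G. Braun, "On the growth of a ballistic deposition model on finite graphs," arXiv:2001.09836.

[12] N. Curien, T. Hutchcroft and A. Nachmias, "Geometric and spectral properties of causal maps," arXiv:1710.03137.

[13] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[14] F. Otto, M. Palmieri and C. Wagner, "On minimizing curves in a Brownian potential," arXiv:2503.12471.

[15] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[16] M. Develin and B. Sturmfels, "Tropical convexity," *Doc. Math.*, vol. 9, 2004.

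[17] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," *Ann. Statist.*, vol. 23, 1995.

[18] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
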